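# A SHORT PROOF OF THE DOMAIN ADAPTATION BOUND FOR ZERO-MEAN REGULARIZED SPECTRAL CONTRASTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Features learned with the spectral contrastive loss can carry a linear classifier from a labeled source domain to unlabeled target domains. The main theorem of Zhou et al. (ICLR 2024) quantifies this for the zero-mean regularized loss on a stochastic block model. Its proof combines closed-form predictions with imported perturbation theorems for low-rank approximations and pseudoinverses. In this paper, we give a short proof that needs neither the closed form nor these theorems. Completing a square controls the Gram matrix of the features, and one identity reduces the ridge classifier to the class-mean classifier. Apart from basic linear algebra, the only result used without proof is Hoeffding's inequality. The argument also improves the dependence of the target error on the ridge parameter from $\eta^{-4}$ to $\eta^{-1}$ and removes the largest eigenvalue from the bound.

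## 1 INTRODUCTION

The spectral contrastive loss turns representation learning into low-rank approximation of a positive-pair graph [3]. Shen et al. [8] used this view to study unsupervised domain adaptation (UDA). They showed that, on a stochastic block model, a ridge classifier trained on the source domain is accurate on the target. Zhou et al. [13, Theorem 3.1] extended the guarantee to the zero-mean regularized loss across multiple domains. HaoChen et al. [4] treat more general graphs under expansion assumptions, with preconditioned class means in place of ridge regression. Recently, Chen et al. [2] bounded classification error in a block model by the excess risk of link prediction, in a setting without domain shift.

The only proof of the theorem of Zhou et al. that we know is their own, which builds on [8]. It writes the predictions as a product of one block of a truncated adjacency matrix and the pseudoinverse of another, regularized block. It evaluates this product on the expected graph and then perturbs each factor. We show that the product can be avoided altogether. Whenever the class-mean classifier produces scores close to a multiple of the labels, the ridge classifier does too. The class-mean scores are linear in the Gram matrix of the features, and this matrix is controlled by comparing two values of the loss. The comparison follows the variational approach that Vu and Lei [12] developed for principal subspaces.

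Our contributions are the following:

- We give a self-contained proof of [13, Theorem 3.1], with the same sample size requirement and the same parameter ranges.
- We obtain an explicit bound that holds for every ridge parameter, fails with exponentially small probability, and does not depend on the strength of the zero-mean regularization.

## 2 Preliminary

**Stochastic Block Model.** The set $\mathcal X$ has $r\ge2$ classes, $p\ge2$ domains, and $n$ points in each class-domain block, so $|\mathcal X|=N=rpn$. A point $x$ has class $y_x$ and domain $d_x$. The source is $\mathcal S=\{x:d_x=1\}$ and the target is $\mathcal T=\mathcal X\setminus\mathcal S$. The adjacency matrix $A$ is symmetric, and its entries on and above the diagonal are independent Bernoulli variables with the following means:

| | same class | different class |
|---|---|---|
| same domain | $\rho$ | $\beta$ |
| different domain | $\alpha$ | $\gamma$ |

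We write $|E|=\mathbf 1^\top A\mathbf 1$ and let $D=\mathbb E|E|/N$ be the expected degree. Let $\tilde\lambda_i(\tau)$ be the $i$-th largest eigenvalue of $\tilde A=\mathbb EA-\frac{\tau D}{N}\mathbf 1\mathbf 1^\top$, and put

$$d=p+r-1,\qquad \Gamma=\tilde\lambda_d(\tau)-\tilde\lambda_{d+1}(\tau),\qquad \delta=\min\{\alpha-\gamma,\beta-\gamma\}.$$

**Pre-training and Linear Probing.** The representation $f:\mathcal X\to\mathbb R^d$ is any global minimizer of

$$-2\sum_{x,x'}\frac{A_{xx'}}{|E|}f(x)^\top f(x')+\frac1{N^2}\sum_{x,x'}\big(f(x)^\top f(x')+\tau\big)^2. \tag{2.1}$$

With centered labels $\vec y_x=e_{y_x}-\frac1r\mathbf 1$, the head $\hat b\in\mathbb R^{d\times r}$ minimizes

$$\sum_{x\in\mathcal S}\big(\|b^\top f(x)-\vec y_x\|_2^2+\eta\|b\|_F^2\big). \tag{2.2}$$

The matrices $F$ and $Y$ have rows $f(x)^\top$ and $\vec y_x^{\,\top}$. The score matrix is $\mathrm{pred}=F\hat b$, and $\mathrm{pred}(x)$ is the index of a largest entry in row $x$. On the empty graph, where Equation 2.1 is undefined, we set $\mathrm{pred}=0$.

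**Notation.** A subscript $\mathcal T$ selects the target rows, and $J$ is the diagonal projection onto the source rows. We use $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. PSD means positive semidefinite.

## 3 Domain Adaptation through Class Means

In this section, we state the theorem and a stronger explicit form of it, and then describe the argument. Complete proofs are in Appendix B.

### 3.1 The Target Error Bound

Throughout, we make the assumptions of [13]:

$$\rho>\max\{\alpha,\beta\},\qquad \gamma<\min\{\alpha,\beta\},\qquad 0\le\tau<\frac{\tilde\lambda_1(0)-\tilde\lambda_d(0)}{\tilde\lambda_1(0)}. \tag{3.1}$$

**Theorem 3.1** (Zhou et al. [13])**.** *Let $\zeta>0$ and $\epsilon\in(0,\frac12)$. Suppose that $n\ge\max\{64,\zeta^2\}\,rp/\delta^2$ and $0<\eta\le\frac{(\alpha-\gamma)\epsilon}{2r\rho}$. With probability at least $1-n^{-\zeta}$,*

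$$\big\|\mathrm{pred}_{\mathcal T}-\widetilde{\mathrm{pred}}_{\mathcal T}\big\|_F\le O\Big(\frac{\tilde\lambda_1(\tau)}{\eta^2\,\Gamma}\Big)\cdot\mathrm{poly}(r,p), \tag{3.2}$$

$$\mathbb P_{x\sim\mathcal T}\big(\mathrm{pred}(x)\ne y_x\big)\le O\Big(\frac{\tilde\lambda_1(\tau)^2}{\eta^4\,\Gamma^2\,n}\Big)\cdot\mathrm{poly}(r,p). \tag{3.3}$$

**Remark.** (*i*) In [13], $\widetilde{\mathrm{pred}}$ means $\mathbb E[\mathrm{pred}]$ in the statement, but in the proof it means the prediction computed from the expected graph. We prove Equation 3.2 for both. (*ii*) The original statement mentions a number $\tilde\xi\in[1-\epsilon,1]$ that does not occur in its conclusions. We show that the prediction on the expected graph is $\kappa Y$ with $\kappa$ in this interval. (*iii*) Our implied constants are absolute multiples of $1/\rho$ and $1/\rho^2$. The original proof also absorbs $1/\rho$ into $O(\cdot)$, between its Equations C.25 and C.26.

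We derive the theorem from the following bound, which has no hidden constants.

**Proposition 3.2.** *Let $n\ge64rp/\rho^2$ and $\eta>0$. Define*

$$\mu=\frac{n(\rho-\beta)+n(p-1)(\alpha-\gamma)}{D},\qquad \kappa=\frac{\mu}{\mu+\eta},\qquad \Theta=80\,p^2\sqrt{rd}\,\big(1+\eta^{-1/2}\big)\frac n\Gamma .$$

*The gap $\Gamma$ is independent of $\tau$ and is at least $n\delta$. The prediction computed from $\mathbb EA$ in place of $A$ is $\kappa Y$. With probability at least $1-e^{-N}$,*

$$\|\mathrm{pred}-\kappa Y\|_F\le\kappa\Theta,\qquad \mathbb P_{x\sim\mathcal T}\big(\mathrm{pred}(x)\ne y_x\big)\le\frac{\Theta^2}{n},\qquad \|\mathrm{pred}-\mathbb E[\mathrm{pred}]\|_F\le3\Theta. \tag{3.4}$$

For $\eta\le1$, the target error is therefore at most $\mathrm{poly}(r,p)/(\eta\,\delta^2n)$.

### 3.2 From Class Means to Ridge Regression

Let $\Phi=F/\sqrt N$ and $K=\Phi\Phi^\top$. Consider the head $h_0=p\,\Phi^\top JY$, whose columns are proportional to the centered class means of the source features. Write its scores as

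$$\Phi h_0=pKJY=\mu Y+R.$$

On the expected graph the residual $R$ vanishes, because averaging the source labels $JY$ over each class gives $Y/p$. On the random graph $R$ is small, because $K$ is close to its counterpart on the expected graph (Lemma B.1).

It remains to pass to the ridge head. The normal equations show that $h_0$ *is exactly the ridge head for the responses* $(\mu+\eta)Y+R$. Ridge regression is linear in the responses, so the head trained on $Y$ is a multiple of $h_0$, corrected by a ridge fit of the small matrix $R$ (Lemma B.2). This one identity both evaluates the prediction on the expected graph and bounds the deviation from it.

## 4 Conclusion

The UDA guarantee for zero-mean regularized spectral contrastive learning follows from a completed square, the ridge normal equations, and Hoeffding's inequality. The proof uses no eigenvector of the random graph and computes no matrix inverse. It also gives a sharper bound, and it identifies the source class means as the reason that the ridge classifier transfers.

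# Appendix

## A More Clarification

### A.1 Comparison to Earlier Arguments

Our proof shares three elementary steps with [8, 13]: the matrix form of the loss, which is due to [3], the spectrum of the expected graph, and the count of misclassified rows. The other steps are replaced as follows.

| Ingredient of the proof in [13] | In this paper |
|---|---|
| Eckart–Young–Mirsky theorem and closed-form predictions (Lemma C.3) | Not needed |
| Blocks and pseudoinverse of the truncated expected matrix (Lemma C.4) | One averaging identity, Equation B.1 |
| Rank-$d$ perturbation bound, cited from [8] | Lemma B.1, by completing a square |
| Pseudoinverse perturbation theorem, cited from [9] | Lemma B.2, by the normal equations |
| Random graph concentration, cited from [6] | Lemma B.3, the textbook net argument [11] |
| Separate concentration of the edge count and perturbation of the effective ridge parameter | Absorbed in Equation B.2 |

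Low-rank perturbation bounds that avoid the largest eigenvalue are known. Lyu and Wang [7, Theorem 2.7] derive one from exact $\sin\Theta$ formulas, and Tran et al. [10] use contour integrals. Breiding and Vannieuwenhoven [1] show that the relative gap governs the first-order sensitivity. What Lemma B.1 adds is a short direct proof in the PSD case, modeled on the curvature lemma of [12].

### A.2 The Role of $\tau$

For small $\tau$ we have $\tilde\lambda_1(\tau)=(1-\tau)D$, so Equation 3.3 yields the factor $(1-\tau)^2$ of [13, Proposition 3.2]. The sharper bound in Equation 3.4 is the same for all admissible $\tau$, including $\tau=0$. These upper bounds therefore do not decide whether a positive $\tau$ lowers the actual error.

## B Proof of Theorems, Lemmas and Propositions

### B.1 Proof of Theorem 3.1 and Proposition 3.2

*Proof of Proposition 3.2.* Put $\Phi=F/\sqrt N$, $K=\Phi\Phi^\top$, $\hat D=|E|/N$, and

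$$B=\frac{A}{\hat D}-\frac\tau N\mathbf 1\mathbf 1^\top,\qquad \tilde B=\frac{\tilde A}{D}=\frac{\mathbb EA}{D}-\frac\tau N\mathbf 1\mathbf 1^\top.$$

Expanding the squares shows that the loss in Equation 2.1 is $\|B-K\|_F^2$ plus a constant. Thus $K$ is nearest to $B$ among PSD matrices of rank at most $d$. The gradient in $\Phi$ vanishes, so $(B-K)\Phi=0$. This gives $K^2=BK$ and hence $\|\Phi\|^2=\|K\|\le\|B\|$. With $h=\sqrt N\,b$, Equation 2.2 becomes $\|J(\Phi h-Y)\|_F^2+\frac\eta p\|h\|_F^2$, and $\mathrm{pred}=\Phi h$ at its minimizer.

**The expected graph.** Let $\Pi_0,\Pi_{\rm cls},\Pi_{\rm dom},\Pi_{\rm blk}$ be the orthogonal projections that average a vector over $\mathcal X$, over each class, over each domain, and over each block. With $\sigma=\rho-\alpha-\beta+\gamma$,

$$\mathbb EA=N\gamma\,\Pi_0+np(\alpha-\gamma)\Pi_{\rm cls}+nr(\beta-\gamma)\Pi_{\rm dom}+n\sigma\,\Pi_{\rm blk}.$$

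Since $\Pi_{\rm cls}\Pi_{\rm dom}=\Pi_0$, the matrix $P=\Pi_{\rm cls}+\Pi_{\rm dom}-\Pi_0$ is an orthogonal projection of rank $d$. Its range is spanned by the constants, the centered functions of the class, and the centered functions of the domain. On these three spaces $\mathbb EA$ has the eigenvalues

$$D,\qquad \lambda_{\rm cls}=n\sigma+np(\alpha-\gamma)=\mu D,\qquad \lambda_{\rm dom}=n\sigma+nr(\beta-\gamma).$$

On the kernel of $P$ its eigenvalues are $n\sigma$ and $0$. Equation 3.1 gives $\sigma>-\delta$, so both $\lambda_{\rm cls}$ and $\lambda_{\rm dom}$ exceed $\max\{n\sigma,0\}$ by at least $n\delta$. Also $\|\mathbb EA\|=D$, because $\mathbb EA$ is symmetric and nonnegative with row sums $D$.

Passing to $\tilde A$ changes only the eigenvalue on the constants. It becomes $(1-\tau)D$, which exceeds $\tilde\lambda_d(0)$ by Equation 3.1. So $P$ projects onto the top $d$ eigenvectors of $\tilde A$, and

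$$\tilde\lambda_d(\tau)=\min\{\lambda_{\rm cls},\lambda_{\rm dom}\},\qquad \tilde\lambda_{d+1}(\tau)=\max\{n\sigma,0\},\qquad n\delta\le\Gamma\le np,\qquad\|\tilde B\|\le1.$$

Let $\tilde K=\tilde BP$, a PSD matrix of rank $d$. The columns of $JY$ sum to zero on every domain, so $PJY=\Pi_{\rm cls}JY=Y/p$. Therefore

$$p\tilde KJY=\tilde BY=\mu Y. \tag{B.1}$$

**The random graph.** Let $W=A-\mathbb EA$. By Lemma B.3, the event $\mathcal G=\{\|W\|\le4\sqrt N\}$ has probability at least $1-e^{-N}$. We have $D\ge n\rho\ge8\sqrt N$ and $|\hat D-D|=|\mathbf 1^\top W\mathbf 1|/N\le\|W\|$. On $\mathcal G$ it follows that $\hat D\ge D/2$ and

$$\|B-\tilde B\|=\frac1{\hat D}\Big\|W+(D-\hat D)\frac{\mathbb EA}{D}\Big\|\le\frac{2\|W\|}{\hat D}\le\frac{16\sqrt N}{D}\le2. \tag{B.2}$$

In particular $\|\Phi\|^2\le3$. Apply Lemma B.1 with $a=\tilde\lambda_d(\tau)/D\le\mu$ and $a'=\tilde\lambda_{d+1}(\tau)/D$ to obtain

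$$\|K-\tilde K\|_F\le32\mu\sqrt{2dN}/\Gamma.$$

By Equation B.1, the residual $R=pKJY-\mu Y$ equals $p(K-\tilde K)JY$. Moreover $\|JY\|=\sqrt n$, because $Y^\top JY=n(I-\frac1r\mathbf 1\mathbf 1^\top)$. Lemma B.2 now gives, on $\mathcal G$,

$$\|\mathrm{pred}-\kappa Y\|_F\le\frac{1+\sqrt{3p/\eta}}{\mu+\eta}\cdot p\sqrt n\cdot\frac{32\mu\sqrt{2dN}}{\Gamma}\le\kappa\Theta,$$

where we used $32\sqrt6<80$. If $A$ is replaced by $\mathbb EA$, then $B=\tilde B$, and the same two lemmas give $K=\tilde K$ and $\mathrm{pred}=\kappa Y$.

**The target error.** The correct entry of $\kappa\vec y_x$ exceeds every other entry by $\kappa$. A misclassified point therefore contributes at least $\kappa^2/2$ to $\|\mathrm{pred}-\kappa Y\|_F^2$. On $\mathcal G$ there are at most $2\Theta^2$ such points. Since $|\mathcal T|\ge2n$, the second bound in Equation 3.4 follows.

**The expectation.** Every nonempty graph has $\|A\|\le|E|$, so $\|\Phi\|^2\le\|B\|\le2N$. We also have $\|JY\|_F^2\le N/p$ and $\|Y\|_F^2\le N$. By Equation B.5 below, every graph thus satisfies $\|\mathrm{pred}-\kappa Y\|_F\le2N(1+\eta^{-1/2})$. Splitting the expectation according to $\mathcal G$ gives

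$$\|\mathbb E[\mathrm{pred}]-\kappa Y\|_F\le\Theta+2Ne^{-N}(1+\eta^{-1/2})\le2\Theta,$$

since $2Ne^{-N}\le1$ and $\Gamma\le np$. The triangle inequality gives the third bound. □

*Proof of Theorem 3.1.* Since $\delta\le\rho$, Proposition 3.2 applies. Since $n\ge\zeta^2$, we have $N\ge\zeta\sqrt n\ge\zeta\log n$, so $e^{-N}\le n^{-\zeta}$. The condition on $\eta$ gives $\eta<1$ and $\tilde\lambda_1(\tau)\ge\lambda_{\rm cls}\ge n(\alpha-\gamma)\ge n\rho\eta$. Hence

$$\Theta\le\frac{160\,p^2(r+p)}{\rho}\cdot\frac{\tilde\lambda_1(\tau)}{\eta^2\,\Gamma}.$$

Equation 3.4 now yields Equation 3.3, and it yields Equation 3.2 for both meanings of $\widetilde{\mathrm{pred}}$. Finally, $D\le N\rho$ and $\lambda_{\rm cls}\ge np(\alpha-\gamma)/2$ give $1-\kappa\le\eta/\mu\le2r\rho\eta/(\alpha-\gamma)\le\epsilon$. □

**Lemma B.1.** *Let $B,\tilde B$ be symmetric, let $P$ be a rank-$d$ orthogonal projection commuting with $\tilde B$, and put $\tilde K=\tilde BP$. Suppose that $\tilde K\succeq aP$ and $\tilde B-\tilde K\preceq a'(I-P)$, where $a>a'\ge0$. If $K$ is PSD of rank at most $d$ and $\|B-K\|_F\le\|B-\tilde K\|_F$, then*

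$$\|K-\tilde K\|_F\le2\sqrt{2d}\,\frac{a}{a-a'}\,\|B-\tilde B\|.$$

*Proof.* Let $\Delta=K-\tilde K$ and $t=\langle K,I-P\rangle$. Choose a rank-$d$ orthogonal projection $Q$ with $QK=K$. Then

$$\langle\Delta,Q-P\rangle=t+\langle\tilde K,I-Q\rangle\ge t+a\langle P,I-Q\rangle=t+\tfrac a2\|Q-P\|_F^2,$$

and so

$$0\le\|\Delta-a(Q-P)\|_F^2\le\|\Delta\|_F^2-2at. \tag{B.3}$$

Square and expand the hypothesis on $K$. Since $\langle\tilde B-\tilde K,\tilde K\rangle=0$ and $\operatorname{rank}\Delta\le2d$, we get

$$\|\Delta\|_F^2\le2\langle B-\tilde B,\Delta\rangle+2\langle\tilde B-\tilde K,K\rangle\le2\sqrt{2d}\,\|B-\tilde B\|\,\|\Delta\|_F+2a't. \tag{B.4}$$

By Equation B.3, $2a't\le\frac{a'}a\|\Delta\|_F^2$. Move this term to the left side. □

**Lemma B.2.** *Let $\Phi\in\mathbb R^{N\times d}$ and $\mu,\eta>0$. For $Z\in\mathbb R^{N\times r}$, let $h(Z)$ minimize $\|J(\Phi h-Z)\|_F^2+\frac\eta p\|h\|_F^2$. With $R=p\,\Phi\Phi^\top JY-\mu Y$,*

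$$\Big\|\Phi h(Y)-\frac{\mu}{\mu+\eta}Y\Big\|_F\le\frac{1+\|\Phi\|\sqrt{p/\eta}}{\mu+\eta}\,\|R\|_F.$$

*Proof.* Comparing the minimizer with $h=0$ gives

$$\|h(Z)\|_F\le\sqrt{p/\eta}\,\|JZ\|_F. \tag{B.5}$$

The minimizer is the unique solution of $\eta h=p\,\Phi^\top J(Z-\Phi h)$, so it is linear in $Z$. The head $h_0=p\,\Phi^\top JY$ has $\Phi h_0=\mu Y+R$, so it solves this equation for $Z=(\mu+\eta)Y+R$. Thus $h_0=(\mu+\eta)h(Y)+h(R)$. Multiplying by $\Phi$ gives

$$(\mu+\eta)\Phi h(Y)-\mu Y=R-\Phi h(R).$$

Apply Equation B.5 with $Z=R$. □

**Lemma B.3** (standard; see [11, Section 4.4])**.** *The matrix $W=A-\mathbb EA$ satisfies $\|W\|\le4\sqrt N$ with probability at least $1-e^{-N}$.*

*Proof.* Hoeffding's inequality [5] states that a sum $S$ of independent centered variables, confined to intervals of lengths $\ell_i$, satisfies $\mathbb P(|S|\ge s)\le2\exp(-2s^2/\sum_i\ell_i^2)$. For a unit vector $v$ and $S=v^\top Wv$, we have $\sum_i\ell_i^2=\sum_xv_x^4+4\sum_{x<x'}v_x^2v_{x'}^2\le2$. So $\mathbb P(|v^\top Wv|\ge2\sqrt N)\le2e^{-4N}$.

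Let $\mathcal V$ be a maximal $\frac14$-separated subset of the unit sphere. Comparing volumes gives $|\mathcal V|\le9^N$. Every unit vector $u$ lies within $\frac14$ of some $v\in\mathcal V$, and then $|u^\top Wu-v^\top Wv|\le\frac12\|W\|$. Hence $\|W\|\le2\max_{v\in\mathcal V}|v^\top Wv|$. By a union bound, the failure probability is at most $2\cdot9^Ne^{-4N}\le e^{-N}$. □
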